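# Computing all minimal action models from randomly masked traces: a threshold at observability one half

Claude

*Autonomous unpublished manuscript*

**Keywords:** Planning; Action model; Partial observability; Enumeration; Computational threshold

## Abstract

A set of partially observed plan traces can have many minimal action models. Lamanna et al. gave a sound and complete method for computing them, but it can take exponential time even when there is only one. We study the problem when actions are observed and each literal is retained independently with probability $\omega$. The domain and the traces are arbitrary. We give an algorithm that always returns exactly the minimal models. For every $\omega>1/2$, its running time is, with high probability, quasi-polynomial in the size of the traces and the number of minimal models. The constant $1/2$ is optimal: for every rational $\omega\in(0,1/2)$, no algorithm has this guarantee unless NP has randomized quasi-polynomial-time algorithms.

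## 1. Introduction

Symbolic planners need the preconditions and effects of the available actions, and these are often learned from traces. When states are only partly observed, several action models may explain the same traces. Lamanna, Serafini, Saetti, Gerevini and Traverso [13] proposed to compute all the *minimal* ones, which have as few effects and as many preconditions as the data allow.

Their Theorems 1 and 2 show that the leaves of a *completion tree* give consistent models and include every minimal model. Leaves can also give non-minimal models, and the time bound stated in their Theorem 4 is exponential in the total length of the traces. Exponential time is unavoidable when the answer is exponentially long, but the tree can also be exponential when the answer is a single model.

We ask when the cost can be bounded in terms of the answer. We use the observation model of the experiments in [13], where each literal is retained independently with a probability $\omega$, the *observability degree*. Let $N$ be the size of the complete traces and $\mu$ the number of minimal models of the masked traces. Our contributions are the following.

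- We give a deterministic algorithm that, on every input, returns each minimal model once and nothing else (Theorem 1).
- For every fixed $\omega>1/2$, every domain and every set of traces, the algorithm runs in time $(2\mu)^{O(\log^{45}(N/\delta))}$ with probability at least $1-\delta$ (Theorem 2). Nothing is assumed about arities, about how the traces were chosen, or about how often an operator occurs.
- For every rational $\omega\in(0,1/2)$, there is $\delta_0>0$ such that no algorithm lists the minimal models in time quasi-polynomial in $N+\mu$ with probability $1-\delta_0$, unless NP has randomized quasi-polynomial-time algorithms (Theorem 3).

As in Sections 4–6 of [13], actions are fully observed. The results are theoretical, and the exponent 45 has not been optimized.

Section 2 reviews related work and Section 3 fixes notation. Section 4 presents the algorithm, and Sections 5 and 6 analyse it. Section 7 proves the lower bound, and Section 8 concludes.

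## 2. Related work

For fully observed traces, Aineto and Scala [2] represent all consistent models by version spaces, and Bachor and Behnke [4] study the complexity of finding a suitable domain. In this case the minimal model is unique [13].

For partial traces, FAMA [1] finds one model by a compilation to planning. Amir and Chang [3] maintain a formula describing the possible models. EPI-SAM [14] applies unit propagation to clauses about effects in order to learn safely, and our feasibility test is in the same spirit. Gösgens, Jansen and Geffner [10] recover domains when given predicates and action arguments are hidden. None of these methods enumerates the minimal models, and we know of no earlier output-sensitive bound for that task.

Minimal hitting sets can be listed in output-quasi-polynomial time [9]. Maximal models of Horn formulas cannot be listed in output-polynomial time unless P = NP, as shown by Kavvadias, Sideri and Stavropoulos [12] (see also [6]). Our lower bound adapts their idea of making every unwanted solution dominated by one of few easy solutions. It withstands the masking through redundancy in the manner of von Neumann [16].

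Our algorithm searches for a variant of the backdoor trees of Samer and Szeider [15]. Lemma 5 uses the maximal-disjoint-family argument known from sunflowers [8] and decision-tree complexity [5]. The new steps are the locality of solutions for $\omega>1/2$ and the resulting link between tree depth and the number of minimal models.

## 3. Preliminaries

We follow [13]. Models are lifted STRIPS models with positive preconditions, over the predicates and operators of the traces. The arguments of a ground action are distinct. One model is below another if, for each operator, it has a superset of the preconditions and a subset of the effects [13, Proposition 2].

Fix a set of complete traces of size $N\ge2$, generated by some model. A *slot* is an operator together with an atom over its parameters. A ground action *touches* a ground atom if one of its slots is instantiated to that atom. This slot is unique.

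**Definition 1 (Cells and steps).** For a trace and a ground atom, the touching actions cut the sequence of states into intervals, called *cells*. This gives a *word* $c_0a_1c_1\cdots a_kc_k$ of cells and slots. Each triple $(c_{i-1},a_i,c_i)$ is a *step*. The truth value of the atom in cell $c$ is $\tau(c)\in\{0,1\}$.

Every slot occurs in a step. There are at most $N$ cells and at most $N$ slots.

**Definition 2 (Mask).** Each literal of each state is retained independently with probability $\omega$. The *mask* $O$ is the set of cells in which some literal is retained. Cells in $O$ are *observed*, and the others are *hidden*.

Thus cells are hidden independently, each with probability at most $q=1-\omega$.

A slot $a$ has three *features*: $a^1$ (positive effect), $a^0$ (negative effect) and $a^*$ (*not* a precondition). We identify a model with its set of features, so that the order on models is inclusion. An *item* is a cell or a feature.

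**Definition 3 (Run and solution).** A *run* is a pair $\alpha=(X,\sigma)$, where $X$ is a set of features and $\sigma$ assigns 0 or 1 to each cell, such that for every step $(c,a,c')$ and every $s\in\{0,1\}$:

1. $a^s\in X$ implies $\sigma(c')=s$;
2. $\sigma(c)\ne\sigma(c')$ implies $a^{\sigma(c')}\in X$;
3. $\sigma(c)=0$ implies $a^*\in X$.

A cell is *flipped* if $\sigma(c)\neq\tau(c)$. A run is *faithful* on a set of cells if it flips none of them. A *solution* is a run faithful on $O$.

We also regard a run as a Boolean assignment to the items. Given values for the initial cells, a set $X$ without opposite effects determines a unique $\sigma$ satisfying conditions 1 and 2. We call this *simulating* $X$.

The minimal models are exactly the inclusion-minimal feature sets of solutions. Indeed, [13] additionally excludes $a^1\in X$ with $a^*\notin X$, but in that case $a^1$ can be dropped from the solution. We write $\mu(O)$ for the number of minimal models.

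A step $(c,a,c')$ is a *witness* of $a^s$ if $\tau(c)=1-s$ and $\tau(c')=s$. It is a witness of $a^*$ if $\tau(c)=0$. Let $X_0$ be the set of features that have a witness. Then $(X_0,\tau)$ is a solution. Finally, put
$$G(a^s)=\{c' : (c,a,c')\text{ is a step and }\tau(c')\neq s\}.$$

We write $[u\mid a_1\cdots a_k\mid v]$ for a trace over one unary predicate and one constant that applies the unary operators $a_1,\dots,a_k$, with initial value $u$ and final value $v$. The trace is padded at both ends with enough nullary actions that, with high probability, the end cells of all such traces are observed.

**Example 1.** Take the traces $[0\mid z\mid1]$ and $[0\mid t_i\,z\mid1]$ for $i\le n$, where only $z$ has an effect. The unique minimal model has the effect $z^1$ and no preconditions. Rule (9) of [13] nevertheless splits on every hidden middle cell, and both branches are consistent. For every fixed $\omega<1$, the completion tree has $2^{\Omega(n)}$ leaves with high probability.

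## 4. The algorithm

**Lemma 1 (Feasibility).** *One can decide in polynomial time whether a partial assignment $\rho$ to the items extends to a solution.*

**Proof.** Say that $c$ is *required* to have value $v$ if it is observed with value $v$, or $\rho(c)=v$, or it follows a slot $a$ with $a^v$ present in $\rho$. Introduce a proposition for each feature and propositions $\langle c,0\rangle,\langle c,1\rangle$ for each cell. For each step $(c,a,c')$ and each $s$, take the clauses
$$a^s\to\langle c',s\rangle,\qquad \langle c,s\rangle\to\langle c',s\rangle\vee a^{1-s},\qquad \langle c,0\rangle\to a^*.$$
Add $\langle c,0\rangle\vee\langle c,1\rangle$ for each cell, $\neg\langle c,1-v\rangle$ for each requirement, and $\neg x$ for each feature absent in $\rho$. Every clause has at most one negative literal, so satisfiability is decidable in polynomial time [7].

A solution extending $\rho$ satisfies the clauses. Conversely, let $S$ be the set of true propositions of a satisfying assignment. Let $X$ be its set of features, with both effects of a slot removed whenever both are in $S$. Simulate $X$ from initial values allowed by $S$. By induction, $\langle c,\sigma(c)\rangle\in S$ for every cell: use the first clause if the slot has an effect in $S$, and the second otherwise. Hence $(X,\sigma)$ is a run meeting all requirements. It remains a run after adding the features present in $\rho$. □

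**Definition 4 (Settled assignment).** A set of features is *sufficient* if it contains the feature set of a solution. Let $I(\rho)$ be the intersection of the feature sets of the solutions extending $\rho$. We call $\rho$ *settled* if no solution extends it or $I(\rho)$ is sufficient.

By Lemma 1, all these notions are computable in polynomial time. Total assignments are settled, and so are extensions of settled assignments.

**Algorithm 1.**

1. For $d=0,1,2,\dots$, search exhaustively for a decision tree of depth at most $d$ that queries items and has a settled assignment at every leaf. Stop when one is found.
2. For each leaf $\rho$ that extends to a solution, compute $Y=I(\rho)$.
3. Output $Y$, omitting repetitions, if no set $Y\setminus\{x\}$ with $x\in Y$ is sufficient.

**Theorem 1 (Soundness and completeness).** *Algorithm 1 outputs exactly the minimal models. It takes time $N^{O(d+1)}$, where $d$ is the depth at which the search stops.*

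**Proof.** Every output is a minimal sufficient set, hence a minimal model. Conversely, let $(X,\sigma)$ be a solution with $X$ minimal, and let $\rho$ be the leaf it reaches. Then $I(\rho)\subseteq X$ is sufficient, so it equals $X$. The recursive search tries $O(N)$ items and two values at each level. □

## 5. Locality of solutions

We show that any few values of a solution can be obtained by a small change to $(X_0,\tau)$.

**Definition 5 (Closure and scope).** Let $\alpha=(X,\sigma)$ be a solution and $Q$ a set of items. The *closure* of $Q$ consists of the least sets $B\subseteq F$ of cells and $T,R$ of features that satisfy the following rules.

- **(R0)** The flipped cells of $Q$ are in $B$. A feature of $Q$ is in $T$ if it belongs to $X$, and in $R$ otherwise.
- **(R1)** For a step $(c,a,c')$ with $c'\in B$ and $s=\sigma(c')$: $a^{1-s}\in R$. If $\sigma(c)\ne s$, then $a^s\in T$. If $\sigma(c)=s$ and $c$ is flipped, then $c\in B$.
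- **(R2)** For a step $(c,a,c')$ with $c\in F$: if $\sigma(c)=0$, then $a^*\in T$. If $\sigma(c')\neq\sigma(c)$, then $a^{\sigma(c')}\in T$. If $\sigma(c')=\sigma(c)$ and $c'$ is flipped, then $c'\in F$.
- **(R3)** If $a^s\in T$, then $a^{1-s}\in R$ and $G(a^s)\subseteq F$.
- **(R4)** For a witness $(c,a,c')$ of $a^s\in R$: if $c'$ is flipped, then $c'\in F$, and otherwise $c\in B$. For a witness $(c,a,c')$ of $a^*\in R$: $c\in B$.

The *scope* $M(\alpha,Q)$ consists of $Q\cup F\cup T\cup R$ together with the cells and features of all steps incident with $F$.

By induction, $T\subseteq X$, $R\cap X=\emptyset$, and every cell of $F$ is flipped. Each rule is triggered by a single element, so the scope of $Q$ is the union of the scopes of its items. The closure can be computed by querying only items of the scope.

**Lemma 2 (Gluing).** *Let $\alpha_j$ be solutions and $Q_j$ sets of items, such that any two $\alpha_j,\alpha_l$ agree on $M(\alpha_j,Q_j)\cap M(\alpha_l,Q_l)$. Let $B,F,T,R$ be the unions of their closures. Then there is a solution with feature set $X'=(X_0\setminus R)\cup T$ that flips only cells of $F$ and agrees with each $\alpha_j$ on $Q_j$.*

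**Proof.** Agreement gives $T\cap R=\emptyset$, so by (R3) the set $X'$ has no opposite effects. Flip exactly the initial cells in $B$, and simulate $X'$ to obtain $\sigma'$. We show by induction along each word that $\sigma'$ flips every cell of $B$ and no cell outside $F$. Consider a step $(c,a,c')$.

Suppose $c'\in B_j$, and let $s=1-\tau(c')$. By (R1), $a^{1-s}\notin X'$. If $a^s\in T$, we are done. Otherwise $\sigma_j(c)=s$. Then either $c\in B_j$, or $c$ is an unflipped cell in the scope of $\alpha_j$ and so lies outside $F$ by agreement. In both cases $\sigma'(c)=s$, and hence $\sigma'(c')=s$.

Suppose $c'\notin F$, and let $v=\tau(c')$. The feature $a^{1-v}$ is not in $X_0$, and by (R3) it is not in $T$. So if $c'$ were flipped, we would have $a^v\notin X'$ and $\sigma'(c)=1-v$. Both values of $\tau(c)$ lead to a contradiction.

- If $\tau(c)=1-v$, the step is a witness of $a^v$, so $a^v\in R$. Then (R4) gives $c\in B$, and hence $\sigma'(c)=v$.
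- If $\tau(c)=v$, then $c\in F_j$ for some $j$. Then (R2) gives $a^v\in T$ or $c'\in F$.

For condition 3, let $\sigma'(c)=0$. If $\tau(c)=1$, then $c\in F$ and (R2) gives $a^*\in T$. If $\tau(c)=0$, then $c\notin B$ and (R4) gives $a^*\in X_0\setminus R$.

Since $F\cap O=\emptyset$, the pair $(X',\sigma')$ is a solution. Agreement on $Q_j$ follows from (R0), together with the fact that the cells of $Q_j$ not flipped by $\alpha_j$ lie outside $F$. □

Until the end of Section 6, fix $\omega>1/2$ and $\delta\in(0,1/2]$. Put $L=\lceil C\ln(N/\delta)\rceil$, where $C$ is large in terms of $\omega$, and $K_0=C'L^5$, where $C'$ is a large absolute constant.

**Definition 6 (Regular mask).** A mask is *regular* if no word has $L$ consecutive hidden cells and $|M(\alpha,Q)|\le K_0|Q|$ for all solutions $\alpha$ and all $Q$.

**Lemma 3 (Small scopes).** *The mask is regular with probability at least $1-\delta/2$.*

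**Proof.** Call an effect *unconfirmed* if each of its witnesses has a hidden cell. Distinct witnesses of an effect share no cell. By a union bound, the following hold except with probability $O(N(3/4)^L)$:

- no word has $L$ consecutive hidden cells;
- every unconfirmed effect has fewer than $L$ witnesses;
- if a set $G(a^s)$, or the set of first cells of the witnesses of some $a^*$, is entirely hidden, then it has fewer than $L$ cells.

*Two digraphs.* Both are defined on the hidden cells. For a step $(c,a,c')$, *forward arcs* lead from $c$ to $c'$ and, if $G(a^{\tau(c)})$ is entirely hidden, from $c$ to each cell of that set.

Call the step *flat* if $\tau(c)=\tau(c')$, and put $z(c')=a^{\tau(c')}$. A *backward arc* leads from $c'$ to $d$ in two cases:

- (i) the step is flat and $d=c$;
- (ii) $z(c')$ is unconfirmed, $d$ begins a witness of $z(c')$ other than this step, and either this step is not flat or $c$ is hidden.

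We claim that, except with probability $Ne^{-\Omega(L)}$, every cell reaches at most $L$ cells forward and at most $2L^2$ cells backward.

*The claim implies the lemma.* It is enough to take $|Q|=1$. Rule (R0), followed by (R4), puts at most $L$ cells in $B$. Rule (R1) adds cells to $B$ along arcs of type (i). A feature placed in $R$ by (R3) adds nothing to $B$, since all its witnesses end in flipped cells.

Suppose that (R1) places $z(c')$ in $R$ and (R4) then adds $d$ to $B$. The witness starting at $d$ ends in an unflipped cell. So it differs from the step $(c,a,c')$, and the effect opposite to $z(c')$ is not in $X$. Hence $\sigma(c)=\sigma(c')$, and $c$ is hidden if the step is flat. This is an arc of type (ii). Therefore $|B|\le2L^3$.

Rules (R0) and (R1) supply at most $1+2|B|$ features, each of which puts at most $L$ cells in $F$. All other cells of $F$ arise from (R2), possibly followed by (R3), and so are added along forward arcs. Thus $F$, and with it the scope, has size $O(L^5)$.

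*Exploration.* To prove the claim, we explore from a cell exposed as hidden, processing one *token* at a time and starting with at most two. Let $\xi$ be the number of tokens created when one is processed. We show that, conditionally on the history,
$$\mathbb E\,\xi\le\kappa:=\max\{2q,255/256\}<1,\qquad \Pr(\xi\ge k)\le(3/4)^k. \tag{1}$$
Then $\mathbb E\,e^{t(\xi-1)}\le1-t(1-\kappa)+O(t^2)<1$ for a small constant $t>0$. By Markov's inequality, more than $L$ tokens are processed with probability $e^{-\Omega(L)}$.

A history records the status of the *exposed* cells and the failure of certain tests. Each failure is a decreasing event in the set of hidden cells. Harris's inequality [11] says that, under a product measure, conditioning on a decreasing event cannot increase the expectation of an increasing function. Each $\xi$ below is increasing in the set of hidden cells. We may therefore prove (1) as if the unexposed cells were hidden independently with probability $q$, or with probability $1/2$.

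*Forward exploration.* Each exposed cell $c$, with next step $(c,a,c')$, creates the two tokens $\{c'\}$ and $G(a^{\tau(c)})$. A last cell creates two empty tokens. To process a token, test whether it is entirely hidden, and expose its cells only if it is. If it has $m$ unexposed cells, then $\xi=2m$ with probability at most $q^m$, and $\xi=0$ otherwise. Since $2mq^m\le2q$ and $q^m\le(3/4)^{2m}$, (1) holds.

*Backward exploration.* To *open* a step means to expose its first cell, if it is still unexposed, and to give that cell a token if it turns out to be hidden. A token for a cell $c'$, with incoming step $(c,a,c')$, is processed as follows. (Tokens for initial cells are discarded.)

- If the step is not flat, *visit* $z(c')$ with this step as the *entry*.
- If it is flat and $c$ is unexposed, open it. If $c$ is hidden, also create a token whose processing visits $z(c')$ without an entry.
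- If it is flat and $c$ is already exposed as hidden, visit $z(c')$ at once, without an entry.

At the first visit to $z$, let $W$ be the set of witnesses of $z$ that have no cell exposed as hidden. Test whether each member of $W$ has a hidden cell. If the test fails, expose nothing and ignore all later visits to $z$. If it passes, open all members of $W$. For each member whose first cell is observed, expose its last cell as a *spare* cell, which receives no token. If there is a spare cell, also open the entry. A later visit opens its own entry and the entry of the first visit, where these exist.

This process exposes every cell reachable backward. Arcs of type (i) are followed by opening. For type (ii), suppose $z$ passes. At its first visit, each witness is opened, or has an exposed first cell, or ends in a cell with a token. In the last case it is the entry of some visit. So all first cells become exposed, except possibly that of the first entry. That cell is needed only for an arc from another cell $c'$ with $z(c')=z$. Such a $c'$ is spare or causes a later visit, and in either case the first entry is opened.

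Opening a flat step and making a later visit both satisfy (1), with mean at most $2q$.

At a first visit, $\xi=0$ if the test fails. If it passes, then $\xi=\min(|W|,h)$, where $h$ counts the previously unexposed hidden first cells of $W$ and of the entry. This function is increasing. The first cells of $W$ are unexposed before the visit, because an observed cell is exposed only by opening its outgoing step.

Let $j$ members of $W$ have a last cell exposed as observed, and let $m$ have both cells unexposed. With hiding probability $1/2$, the test passes with probability $2^{-j}(3/4)^m$. Since $\xi\le j+m$, this gives the tail bound. Moreover,
$$\mathbb E\,\xi\le2^{-j}\bigl(j+\varphi(m)\bigr),\qquad \varphi(m)=\tfrac m2\left(\tfrac34\right)^{m-1}+\tfrac12\left(\left(\tfrac34\right)^m-2^{-m}\right).$$
For $m=0,\dots,4$, the values of $\varphi$ are $0,\frac58,\frac{29}{32},\frac{127}{128},\frac{497}{512}$. For $m\ge5$ we have $\varphi(m)\le(\frac m2+\frac38)(\frac34)^{m-1}<0.91$. Hence $\mathbb E\,\xi\le255/256$.

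Each processed token yields fewer than $L$ spare cells, so $L$ tokens account for at most $2L^2$ hidden cells. A union bound over starting cells proves the claim. □

## 6. Running time above the threshold

We first show that a deep decision tree is needed only if there are many almost disjoint local choices. We then show that, under random masking, such choices come with many minimal models.

**Definition 7 (Choice).** A *choice* consists of a nonempty set $H$ of features, a set $E$ of at most two cells, and solutions $\alpha_h$ for $h\in H$, called *options*, such that:

1. every run faithful on $E$ contains a feature of $H$;
2. $\alpha_h$ is faithful on $E$ and omits $h$;
3. some stretch of at most $2L$ consecutive steps of one word contains the cells of $E$ and the slots of $H$.

Its *scope* is $\bigcup_{h\in H}M(\alpha_h,E\cup\{h\})$. The choice is *alive* at $\rho$ if all its options extend $\rho$.

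We have $|H|\le6L$, so for a regular mask the scope has size at most $K:=18LK_0$. The options cannot agree on all of $H$, since they would then all avoid $H$.

**Definition 8 (Fan).** A *fan* is a family of choices with a set of items, the *core*, such that all options of all the choices agree on the core and the scopes are pairwise disjoint outside it.

In a fan, each set $H$ therefore has a private feature outside the core. In particular, a fan has at most $3N$ members.

**Lemma 4 (Settling).** *Let the mask be regular and let $\alpha=(X,\sigma)$ be a solution. If no choice is alive at $\alpha|_Q$, then the restriction of $\alpha$ to $M(\alpha,Q)$ is settled.*

**Proof.** Let $B,F,T,R$ be the closure of $Q$, and let $Z$ be the set of unflipped cells that directly follow a cell of $F$. It suffices to show that $\rho=\alpha|_{Q\cup T\cup Z}$ is settled. The solution given by Lemma 2 extends $\rho$. Hence $I=I(\rho)$ satisfies
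$$T\subseteq I\subseteq X\cap(X_0\cup T).$$

Simulate $I$ on a word. A *fault* is an observed cell with the wrong value (first kind), or else a cell with value 0 whose next slot $b$ has $b^*\notin I$ (second kind). We must show that some initial value gives no fault.

Suppose that a simulation has its first fault at $e$, with value $s$. Let $c$ be the last cell, at or before $e$, that is entered by an effect in $I$, or is observed with the correct value, or is initial. The simulated value is $s$ from $c$ to $e$, and the cells strictly between them are hidden.

Let $H$ consist of $a^{1-s}$ for the slots between $c$ and $e$, together with $b^*$ for a fault of the second kind. Let $E=\{e\}$ for a fault of the first kind, and $E=\emptyset$ otherwise. Then $H\cap I=\emptyset$, and every run that has value $s$ at $c$ and is faithful on $E$ meets $H$.

Call a cell *fixed* if its true value is $s$ and no solution extending $\rho$ flips it. No cell from $c$ to $e$ is fixed. Otherwise, restrict $H$ to the part after that cell and add the cell to $E$. The remaining set is nonempty because $\alpha$ meets it. Each of its features is omitted by some solution extending $\rho$. This would be a choice alive at $\alpha|_Q$.

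In particular, $c$ is not observed with the correct value. Suppose that $c$ is entered by $a^s\in I$. Since $c$ is not fixed, $\tau(c)\ne s$. Thus $a^s\notin X_0$, so $a^s\in T$ and $c\in F$. No slot between $c$ and $e$ has an effect in $T$. By (R2), each following cell up to $e$ has $\sigma$-value $s$ and lies in $F$ or $Z$. It cannot lie in $Z$, since it would then be fixed. Hence $e\in F$ and $\sigma(e)=s$. So $e$ is hidden and the fault is of the second kind. But then (R2) gives $b^*\in T\subseteq I$, a contradiction.

Therefore $c$ is initial. If both initial values gave faults, with sets $H^0,E^0$ and $H^1,E^1$, then every run faithful on $E^0\cup E^1\subseteq O$ would meet $H^0\cup H^1$. This set is disjoint from $I$, so we would again have an alive choice. □

**Lemma 5 (Depth).** *If the mask is regular and every fan has at most $f$ members, then Algorithm 1 stops at depth at most $K_0K^2f+1$.*

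**Proof.** We describe a decision tree. In each of $K$ rounds, take a maximal family of alive choices whose scopes are pairwise disjoint outside the items queried so far. This family is a fan. Query all its scopes, which takes at most $fK$ queries.

Every alive choice has an unqueried item in its scope. By maximality, the round queries at least one such item. A choice alive after $K$ rounds was alive in all of them, so its whole scope would have been queried. This is impossible.

Let $Q$ be the set of queried items. Compute its closure by further queries and query the rest of its scope. Stop as soon as the answers extend to no solution. By Lemma 4 every leaf is settled, and by regularity the depth is at most $K_0|Q|+1$. □

Consider a fan for $O$, with data $H_j,E_j$ and scopes $M_j$. Its member $j$ is *realized* by another mask $O'$ if $E_j\subseteq O'$ and $O'\cap(M_j\setminus E_j)\subseteq O$.

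**Lemma 6 (Realized choices).** *If $O'$ realizes $t$ members of a fan for $O$, then $\mu(O')\ge e^{t/K}$.*

**Proof.** Select one feature $h_j\in H_j$ for each realized $j$. Apply Lemma 2 to the corresponding options, with $Q_j=E_j\cup\{h_j\}$. The result omits every $h_j$. It flips only cells in the sets $M_j\setminus(O\cup E_j)$, so it is a solution for $O'$. Choose a minimal model for $O'$ inside its feature set.

Every minimal model for $O'$ meets each realized $H_j$, because $E_j\subseteq O'$. It is therefore chosen for at most $\prod_j(|H_j|-1)$ of the $\prod_j|H_j|$ selections. This is a fraction of at most $e^{-t/K}$. □

**Lemma 7 (Fans and minimal models).** *Let $P=25600K^4L^3$. With probability at least $1-\delta$, the mask is regular and every fan has at most $P(1+\ln\mu(O))$ members.*

**Proof.** For $m\ge P$, let $\mathcal B$ be the set of regular masks that have a fan of size $m$ and satisfy $\ln\mu(O)<m/P$. We prove that $\Pr(\mathcal B)\le12e^{-L/2}$. The lemma then follows from Lemma 3 and a union bound over $m\le3N$.

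For each $O\in\mathcal B$, fix such a fan. A cell belongs to at most $12L$ of the sets $E_j$, by condition 3 of Definition 7 and the existence of private features. So the digraph with an arc $j\to l$ whenever $l\ne j$ and $E_l\cap M_j\neq\emptyset$ has outdegree at most $12LK$. Fix an independent set $J$ with $|J|\ge m/(25LK)$.

The *degree* of a cell outside $\bigcup_{j\in J}E_j$ is the number of scopes $M_j$, $j\in J$, that contain it. Call the cell *heavy* if its degree exceeds $|J|/L$. There are at most $KL$ heavy cells.

Let $\varepsilon=1/(8KL)$. Put each cell in a set $S$ independently with probability $\varepsilon$, and obtain $O'$ from $O$ by resampling the cells of $S$. Let $\mathcal A(O,S)$ be the event that $O\in\mathcal B$ and $S$ contains no heavy cell of $O$. Its probability is at least $\Pr(\mathcal B)/2$. Given $S$ and the mask outside $S$, the masks $O$ and $O'$ are independent and identically distributed. By the Cauchy–Schwarz inequality,
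$$\Pr\bigl(\mathcal A(O,S)\text{ and }\mathcal A(O',S)\bigr)\ge\Pr(\mathcal B)^2/4. \tag{2}$$

Now condition on $O$ and on $\mathcal A(O,S)$. Let $Y$ be $L/|J|$ times the sum of the degrees of the cells of $S\setminus\bigcup_{j\in J}E_j$. It is a sum of independent variables in $[0,1]$, with mean at most $\varepsilon KL=1/8$. Thus $\mathbb E\,e^Y\le2$. Except with probability $2e^{-L/2}$, we have $Y<L/2$, and then $S$ misses $M_j\setminus E_j$ for at least half of the indices $j\in J$.

Such an index is realized if all cells of $E_j$ are resampled and become observed. Since $J$ is independent, these events are independent of each other and of $Y$. Each has probability at least $\varepsilon^2/4$. By the Chernoff bound, at least $\varepsilon^2|J|/16$ members are realized, except with probability $\exp(-\varepsilon^2|J|/64)\le e^{-K/4}\le e^{-L}$. Lemma 6 then gives
$$\ln\mu(O')\ge\frac{\varepsilon^2|J|}{16K}\ge\frac mP,$$
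so $O'\notin\mathcal B$. The left side of (2) is therefore at most $3e^{-L/2}\Pr(\mathcal B)$, which gives the required bound. □

**Theorem 2 (Computational complexity).** *Fix $\omega>1/2$. For every set of complete traces of size $N$ and every $\delta\in(0,1/2]$, with probability at least $1-\delta$ Algorithm 1 lists all $\mu$ minimal models in time*
$$(2\mu)^{O(\log^{45}(N/\delta))}.$$
*The implied constant depends only on $\omega$.*

**Proof.** We have $K_0=O(L^5)$, $K=O(L^6)$ and $P=O(L^{27})$. Lemmas 5 and 7 give depth $O(L^{44}(1+\ln\mu))$. Apply Theorem 1. □

The algorithm needs neither $\omega$ nor $\delta$. The proof also allows different retention probabilities for different literals, provided that all are at least $\omega$. Since different predicates share no slots, they can be treated separately. This gives the minimal models as a product of lists, as in [13], with $\mu$ in the time bound replaced by the length of the longest list.

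## 7. Hardness below the threshold

Fix a rational $\omega\in(0,1/2)$, so that $q>1/2$.

**Definition 9 (Rule system).** A *rule system* has nodes coloured 0 or 1, a distinguished node $r$ of colour 1, and rules $x\to(y_1,\dots,y_k)$. The *heads* $y_i$ have the colour opposite to that of the *premise* $x$. Every node of colour 1 is the premise of some rule. In a *truncation*, each rule independently keeps a prefix of its heads, of length at least $j$ with probability $q^j$ for $j\le k$. A set of nodes is *closed* if every rule with its premise in the set has a kept head in the set.

**Lemma 8 (Encoding).** *A rule system can be turned in polynomial time into traces whose mask induces a truncation. Suppose that all padded cells are observed and one further designated cell is hidden. Then the minimal models correspond to the minimal closed sets containing $r$, together with one model in which no node has an effect.*

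**Proof.** Use an operator for each node, and one more operator $z$. In the ground truth, $z$ adds the atom, and there are no other effects or preconditions. The traces are:

- $[s\mid x\mid s]$ for each node $x$ of colour $s$;
- $[1-s\mid x\,y_1\cdots y_k\mid1-s]$ for each rule whose premise $x$ has colour $s$;
- $[0\mid z\,r\mid1]$, whose middle cell is the designated cell.

These traces exclude all preconditions. They allow a node $x$ of colour $s$ only the effect $x^s$. Let $A$ be the set of nodes that have their effect. If the first observed cell after $x$ in a rule trace comes after $j$ heads, the trace says exactly that $x\in A$ implies $y_i\in A$ for some $i\le j$. The number $j$ has the required distribution. The last trace says that $z$ adds the atom or $r\in A$. □

Choose $k$ with $\lambda=q+\dots+q^k>1$. This is possible precisely because $q>1/2$. A *tree* will mean a complete $k$-ary tree with alternating colours and a rule from each inner node to its children. The nodes reachable through kept heads form a branching process with mean $\lambda$ and bounded offspring. By the second moment method, there is $\theta\in(0,1]$ such that, for every depth $d$, at least $\lambda^d/2$ leaves are reachable with probability at least $\theta$. Put $\beta=(q\theta)^2/8$.

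**Lemma 9 (Robust circuits).** *Let $\Gamma$ be a monotone circuit whose inputs are existing nodes. In randomized polynomial time one can add new nodes, including a node $g$ of colour 0, and rules with new premises, such that:*

1. *every closed set containing $g$ satisfies $\Gamma$;*
2. *for each set $A$ of old nodes satisfying $\Gamma$, with probability at least $\beta$ over the new rules and their truncation, there is a set $A'\ni g$ of new nodes all of whose rules have a kept head in $A\cup A'$.*

**Proof.** Assume fan-in two, and make $n'$ copies of each gate, all of colour 0. An input is its own only copy. A *wire* to a gate or input is a fresh tree with a root of colour 1. Each of its leaves has a rule whose single head is a uniformly random copy of the target. Its depth is a large constant, with the parity that the colours require.

A copy of an AND gate has two single-head rules, leading to wires to its two arguments. A copy of an OR gate has one such rule, for a random argument. Let $g$ be a fixed copy of the output gate. Property 1 follows by induction.

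Call a copy *usable* if it is an input in $A$, or if each of its rules leads through kept heads to a usable copy. Suppose that a fraction $\beta$ of the copies of an argument is usable. Then a rule and its wire reach one of them with probability at least
$$q\theta\bigl(1-(1-q\beta)^{\lambda^d/2}\bigr)\ge q\theta/2.$$
So, given this property for the lower true gates, the copies of a true gate are usable independently, each with probability at least $2\beta$. By the Chernoff bound, a polynomial $n'$ ensures that, with probability at least $1/2$, every true gate below the output has a fraction $\beta$ of usable copies. Thus $g$ is usable with probability at least $\beta$. □

**Theorem 3 (Optimality of the threshold).** *For every rational $\omega\in(0,1/2)$ there is $\delta_0>0$ with the following property. Suppose that a possibly randomized algorithm, for every set of complete traces, lists the minimal models in time $2^{\log^{O(1)}(N+\mu)}$ with probability at least $1-\delta_0$. Then 3SAT has a bounded-error randomized quasi-polynomial-time algorithm.*

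**Proof.** Let $\phi$ be a 3CNF formula of size $n$. Put $\gamma=\theta/16$ and $D=\lceil4/\gamma^2\rceil$.

*Construction.* Each literal of $\phi$'s variables is a node of colour 0 without rules. There are layers $0,\dots,\ell$. Layer $i$ consists of $w_i=2^iw_0$ trees, called *blocks*, with roots of colour 0 and odd depth. The node $r$ has one rule, whose heads are the roots of layer 0. The node $g$ is supplied below.

- For $i<\ell$, blocks have constant depth $d_1$. Each leaf has a rule with heads $(g,b)$, where $b$ is a uniformly random root of layer $i+1$.
- In layer $\ell$, blocks have depth $d_2=O(\log n)$. Each leaf receives a uniformly random clause $u_1\vee u_2\vee u_3$ and has three rules, with heads $(g,\neg u_j)$ for $j=1,2,3$.

Take the least $\ell$ for which $2^\ell$ is at least the squared size of a last-layer block. Then $\ell=O(\log n)$.

A leaf is *open* if it is reachable from the root of its block and its rules keep all their heads. A block below layer $\ell$ is *rich* if it has at least $D$ open leaves. A block in layer $\ell$ is rich if it has an open leaf for every clause. Choose $d_1$ and $d_2$ so that each block is rich with probability at least $\theta/2=8\gamma$.

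A leaf is *viable* if all its rules keep $g$. An inner node is viable if it has a viable kept child. A closed set contains only viable block nodes. Let $e_i$ be the expected number of viable nodes in a block of layer $i$. It is computable in polynomial time by recursion on the height.

Obtain $g$ from Lemma 9, for a polynomial-size monotone circuit $\Gamma$ that requires at least $(e_i-\gamma)w_i$ nodes from each layer $i$ and at least one literal of each variable.

*Typical events.* Consider the following events, for all layers.

- (a) Layer $i$ has between $(e_i-\gamma)w_i$ and $(e_i+\gamma)w_i$ viable nodes.
- (b) Layer $i$ has at least $4\gamma w_i$ rich blocks.
- (c) For $i<\ell$, the open leaves of any set of at least $\gamma w_i$ rich blocks point to all but at most $\gamma w_{i+1}$ blocks of the next layer.

By Hoeffding's inequality, (a) and (b) fail with probability $e^{-\Omega(w_i)}$ for $i<\ell$, and $e^{-\Omega(w_0)}$ for $i=\ell$. Event (c) fails with probability at most $2^{3w_i}(1-\gamma)^{D\gamma w_i}\le e^{-w_i}$. Choose the constant $w_0$ and the padding so that, except with probability $\beta/8$, all these events hold and all padded cells are observed.

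Let $\mathcal C$ be the event that the rule of $r$ keeps all its heads and the designated cell is hidden. It has probability $q^{w_0+1}$ and is independent of everything else above. Assume $\mathcal C$ and the typical events.

A *short set* consists of a path of kept heads through the blocks, from $r$ to an open last-layer leaf, together with the three literals that are heads of that leaf. Short sets are closed, and there are at most $w_0k^{d_1\ell+d_2}=n^{O(1)}$ of them. Following kept heads from $r$ shows that every closed set containing $r$ but not $g$ contains a short set.

*Unsatisfiable formulas.* Let $A$ be closed and contain $r$ and $g$. It satisfies $\Gamma$. By (a), at most $2\gamma w_i$ blocks of layer $i$ have a viable node outside $A$. Call the other blocks *complete*. Call a block *reached* if its root is a kept head of the last node of a path of kept heads from $r$ inside $A$.

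All blocks of layer 0 are reached. If all but $\gamma w_i$ blocks of layer $i$ are reached, then by (b) at least $\gamma w_i$ are rich, complete and reached. The paths to their open leaves consist of viable nodes, so they lie in $A$. By (c), all but $\gamma w_{i+1}$ blocks of the next layer are reached.

Hence some last-layer block is rich, complete and reached. The set $A$ contains the literals of a full assignment, and this assignment falsifies some clause. So $A$ properly contains a short set. Consequently $\mu=n^{O(1)}$, and no minimal model gives $g$ an effect.

*Satisfiable formulas.* Let $A$ consist of $r$, all viable nodes, and the literals of a satisfying assignment. By (a), it satisfies $\Gamma$. With probability at least $\beta$, Lemma 9 extends it to a closed set $A\cup A'$ containing $g$. The rule of $r$ is satisfied because layer 0 has a rich block. This set contains no short set, so some minimal model gives $g$ an effect.

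*Decision procedure.* Put $\delta_0=\beta q^{w_0+1}/8$. Sample the instance and its mask conditionally on $\mathcal C$. The assumed algorithm then fails with probability at most $\beta/8$. Run it for the quasi-polynomial time allowed in the unsatisfiable case. Reject if it halts with a list in which no model gives $g$ an effect, and accept otherwise.

An unsatisfiable formula is accepted with probability at most $\beta/4$. A satisfiable formula is accepted with probability at least $3\beta/4$. A constant number of repetitions separates the two cases. □

## 8. Conclusions

Under independent masking of literals, the complexity of computing all minimal action models changes at observability one half. Above this value, the exponential cost of the completion tree can be replaced, with high probability, by a cost quasi-polynomial in the input and the output. Below it, such a guarantee would give a randomized quasi-polynomial-time algorithm for 3SAT, already for domains with one unary predicate.

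Three questions remain open: the case $\omega=1/2$, whether output-polynomial time is possible above the threshold, and what happens when actions are masked as well.

## References

[1] D. Aineto, S. Jiménez, E. Onaindia, Learning action models with minimal observability, Artif. Intell. 275 (2019) 104–137.

[2] D. Aineto, E. Scala, Action model learning with guarantees, in: Proc. KR, 2024.

[3] E. Amir, A. Chang, Learning partially observable deterministic action models, J. Artif. Intell. Res. 33 (2008) 349–402.

[4] P. Bachor, G. Behnke, Learning planning domains from non-redundant fully-observed traces: theoretical foundations and complexity analysis, in: Proc. AAAI, 2024, pp. 20028–20035.

[5] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf, Quantum lower bounds by polynomials, J. ACM 48 (2001) 778–797.

[6] O. Defrain, L. Nourine, Dualization in lattices given by implicational bases, arXiv:1901.07503.

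[7] W.F. Dowling, J.H. Gallier, Linear-time algorithms for testing the satisfiability of propositional Horn formulae, J. Log. Program. 1 (1984) 267–284.

[8] P. Erdős, R. Rado, Intersection theorems for systems of sets, J. Lond. Math. Soc. 35 (1960) 85–90.

[9] M.L. Fredman, L. Khachiyan, On the complexity of dualization of monotone disjunctive normal forms, J. Algorithms 21 (1996) 618–628.

[10] J. Gösgens, N. Jansen, H. Geffner, Learning lifted action models from traces with minimal information about actions and states, in: Proc. KR, 2026.

[11] T.E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Camb. Philos. Soc. 56 (1960) 13–20.

[12] D.J. Kavvadias, M. Sideri, E.C. Stavropoulos, Generating all maximal models of a Boolean expression, Inf. Process. Lett. 74 (2000) 157–162.

[13] L. Lamanna, L. Serafini, A. Saetti, A.E. Gerevini, P. Traverso, Lifted action models learning from partial traces, Artif. Intell. 339 (2025) 104256.

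[14] H.S. Le, B. Juba, R. Stern, Learning safe action models with partial observability, in: Proc. AAAI, 2024, pp. 20159–20167.

[15] M. Samer, S. Szeider, Backdoor trees, in: Proc. AAAI, 2008.

[16] J. von Neumann, Probabilistic logics and the synthesis of reliable organisms from unreliable components, in: Automata Studies, Princeton University Press, 1956, pp. 43–98.
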